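# A phase rule for free boundary junctions in vector-valued Allen-Cahn variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the points where several free boundaries of the controlled $N$-phase Allen-Cahn variational inequality meet, in any space dimension $d$. The control is assumed to be bounded near the point and to satisfy a Hölder condition at it. We prove a phase rule: if $m\ge2$ phases of a blow-up have a contact set and a positivity set of positive measure, then these phases are stationary and depend on at most $m-1$ space variables. The bound is attained by uncontrolled solutions whenever $m<N$ and $d\ge m-1$. This produces conical singularities of phase boundaries for $N\ge4$, $d\ge2$. If at most two phases vanish at the point and the control is below an explicit threshold there, we list all blow-ups and prove that the blow-up is unique. In particular we settle, in every dimension, the classification of intersection points in the triple membrane problem left open by Savin and Yu. Optimal controls of the associated MPEC with bounded target satisfy our assumptions wherever the contact sets have uniformly positive density.

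**Key words.** Vector-valued Allen-Cahn system, Gibbs simplex, interacting free boundaries, blow-ups, triple membrane problem, MPECs.

**AMS subject classification.** 35R35, 35K86, 35B44, 49J20

## 1 Introduction

In phase-field models of obstacle type, the fractions $y_1,\dots,y_N$ of $N$ phases take values in the Gibbs simplex
$$G:=\{v\in\mathbb R^N: v\ge0,\ v\cdot\mathbf 1=1\},\qquad \mathbf 1=(1,\dots,1)^T .$$
They follow the gradient flow of $\int_\Omega(\frac\varepsilon2|\nabla y|^2-\frac1{2\varepsilon}|y|^2)\,dx$ under this constraint. Each phase has a contact set $\{y_i=0\}$, whose boundary is a free boundary. The contact sets are the active sets of the optimal control problems in [3, 10]. Work on such problems has concentrated on stationarity conditions and, for scalar inequalities, on differentiability of the solution map [4, 8]. Here we ask what the active sets look like.

The blow-ups of a single free boundary are known from the theory of the obstacle problem [5, 6, 12]. For $N\ge3$ the free boundaries interact, because the force on one phase jumps across the free boundary of another. The scalar theory does not apply where they meet.

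**Notations.** We set $\Omega_T:=(0,T)\times\Omega$, $L:=\partial_t-\Delta$, $L^*:=-\partial_t-\Delta$ and $\sigma(s):=\frac12 s_+^2$. For $z_0=(t_0,x_0)$ we write $Q_r(z_0):=(t_0-r^2,t_0]\times B_r(x_0)$ and $Q_r:=Q_r(0)$. The orthogonal projection onto $T\Sigma:=\{v\cdot\mathbf 1=0\}$ is $P$. Inequalities between vectors hold componentwise, and $c,C$ are generic positive constants. Standard linear parabolic estimates are taken from [11]. Throughout we assume

**(H1)** $\Omega\subset\mathbb R^d$ is a bounded domain, convex or of class $C^{1,1}$, and $y_0\in H^1(\Omega;G)$.

### 1.1 Allen-Cahn MPEC problem

Replacing $(t,x,u)$ by $(t/\varepsilon^2,x/\varepsilon,\varepsilon u)$, we may take $\varepsilon=1$. For a control $u\in L^2(\Omega_T;T\Sigma)$, the lower level problem of [10] then reads
$$
Ly_i=y_i-\frac1N+u_i+\xi_i-\frac1N\sum_{j=1}^N\xi_j,\qquad y\in G,\quad \xi\ge0,\quad \xi\cdot y=0, \tag{1.1}
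$$
with $y(0)=y_0$ and homogeneous Neumann conditions. It has a unique solution $y\in W^{2,1}_2(\Omega_T)$, $\xi\in L^2(\Omega_T)$, see [10, Theorem 1]. The upper level problem, with positive weights, is
$$
(\mathcal P)\qquad \min\ J(y,u):=\frac{\nu_d}2\|y-y_d\|^2_{L^2(\Omega_T)}+\frac{\nu_T}2\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac{\nu_u}2\|u\|^2_{L^2(\Omega_T)}\quad\text{s.t. (1.1).}
$$

### 1.2 Junctions

Fix $z_0\in\Omega_T$. If $u$ is bounded in $Q_{r_0}(z_0)$, then $y$ is continuous there (Lemma 1), and we put $Z:=\{i:y_i(z_0)=0\}$. We use two assumptions, both of which hold for $u=0$.

**(H2)** $u$ is bounded in some $Q_{r_0}(z_0)$. There are $\alpha\in(0,1]$ and numbers $u_i^0$ such that $|u_i-u_i^0|\le Cr^\alpha$ a.e. in $Q_r(z_0)$ for $i\in Z$ and $r\le r_0$.

**(H3)** $g_i:=\frac1N-u_i^0$ is positive for $i\in Z$.

A *blow-up* at $z_0$ is a locally uniform limit $h$ on $(-\infty,0]\times\mathbb R^d$ of $(r^{-2}y_i(t_0+r^2t,x_0+rx))_{i\in Z}$ along a sequence $r\downarrow0$. We call a phase of $h$ *void* if $h_i\equiv0$, *thin* if $\{h_i=0\}$ is a null set, and *thick* otherwise. Our results are the following.

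- Under (H2), if a blow-up has $m\ge2$ thick phases, they depend on at most $m-1$ space variables and not on time. The thin phases are determined by them up to polynomials (Theorem 1).
- The bound is attained whenever $2\le m<N$ and $d\ge m-1$. For $m\ge3$ the contact sets in these examples blow up to cones of positive measure that are not half-spaces (Theorem 2).
- Under (H2), (H3) and $|Z|\le2$, the blow-up is unique and belongs to an explicit list (Theorem 3). For $N=3$ one always has $|Z|\le2$.
- If $y_d$ is bounded, locally optimal controls of $(\mathcal P)$ satisfy (H2) and (H3) at points where the contact sets obey a density condition (Theorem 4).

The closest earlier work is that of Savin and Yu on the elliptic multiple membrane problem. For three membranes this is the stationary case of our local system with $N=3$. They classified the planar blow-ups [14] and proved uniqueness of blow-ups in the plane [16]. For three membranes in any dimension they treated three of the four known classes of intersection points [15]. They left the fourth, hybrid, class aside, and noted that it is unclear whether the four classes exhaust all intersection points in general dimension [15, Section 2]. Corollary 2 shows that they do and that the blow-up is always unique. For $N\ge4$ the simplex couples each constraint to all the others, unlike the membrane problem. To our knowledge the phase rule and the singular junctions have no counterpart in the literature.

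We use the monotonicity formulas of Weiss [19] and Monneau [13], and the approximate solutions of [15] together with the resonance observed there. We also use the Łojasiewicz method of [18], which was adapted to obstacle problems in [9]. Symmetry and a monotonicity formula were combined in [1] to produce singularities in a different free boundary problem. The new ingredients are an eigenvalue count combined with a lattice argument, and a Lyapunov function for hybrid points. We do not prove uniqueness of blow-ups for general $|Z|\ge3$, or smoothness of the free boundaries in a neighborhood of a junction.

Section 2 constructs the blow-ups. Section 3 proves the phase rule, and Section 4 shows that it is sharp. Section 5 treats two vanishing phases, and Section 6 returns to the upper level problem.

## 2 Lower level problem: blow-ups

We move $z_0$ to the origin. For $1\le n<N$ consider the positive definite $n\times n$ matrices
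$$B:=\mathrm{Id}-\tfrac1N\mathbf 1\mathbf 1^T,\qquad A:=B^{-1}=\mathrm{Id}+\tfrac1{N-n}\mathbf 1\mathbf 1^T .$$
For a constant $g\in\mathbb R^n$, $y\in W^{2,1}_2(Q_{r_0};\mathbb R^n)$ and bounded $\xi$, we study the local system
$$
(S)\qquad Ly=-g+B\xi+f,\quad y\ge0,\quad\xi\ge0,\quad\xi\cdot y=0,\quad y(0,0)=0,\quad |f|\le C(|t|^{1/2}+|x|)^\alpha .
$$

**Lemma 1.** *Solutions of (1.1) satisfy $|\xi|\le C(1+|u|)$ a.e., and $y$ is continuous in every cylinder in which $u$ is bounded. Under (H2), $(y_i)_{i\in Z}$ solves (S) for some $r_0>0$, with $n=|Z|$ and $g_i=\frac1N-u_i^0$.*

*Proof.* We have $Ly_i=0$ a.e. on $\{y_i=0\}$. Hence, at almost every point, the multipliers of the vanishing phases solve a linear system with one of the invertible matrices $B$. The other multipliers are zero. This gives the bound.

Where $u$ is bounded, $y$ is therefore locally in $W^{2,1}_p$ for all $p<\infty$, and so locally Lipschitz in the parabolic distance. Near $z_0$ we have $y_j>0$ and $\xi_j=0$ for $j\notin Z$. Thus (S) holds with $f_i=y_i+u_i-u_i^0$. □

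**Lemma 2.** *Let $y$ solve (S). For small $r$ and $p<\infty$,*
$$
\sup_{Q_r}\big(r^{-2}|y|+r^{-1}|\nabla y|\big)\le C,\qquad \int_{Q_r}|D^2y|^p+|\partial_ty|^p\le C_p\,r^{d+2}. \tag{2.1}
$$
*In particular blow-ups exist, and they solve (S) with $f=0$. If $g_i>0$, then for $z$ near the origin and small $r$,*
$$
y_i(z)>0\quad\Longrightarrow\quad \sup_{Q_r(z)}y_i\ge cr^2. \tag{2.2}
$$

*Proof.* Suppose that $r^{-2}\sup_{Q_r}y_i$ is unbounded, and let $r_l$ maximize it over $[1/l,r_0/2]$. Then $r_l\to0$. A subsequence of $y_i(r_l^2t,r_lx)/\sup_{Q_{r_l}}y_i$ converges to a nonnegative caloric function that vanishes at the origin and has supremum $1$ on $Q_1$. This contradicts the strong maximum principle. The rest of (2.1) follows from interior estimates.

Near the origin, $Ly_i\le-g_i/2$ on $\{y_i>0\}$. For $z=(t',x')$, apply the maximum principle in $Q_r(z)\cap\{y_i>0\}$ to $y_i-\frac{g_i}{4d+2}(|x-x'|^2+t'-t)$. This gives (2.2). □

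We pass to self-similar variables. Put
$$d\gamma:=(4\pi)^{-d/2}e^{-|x|^2/4}dx,\qquad \mathcal L:=\Delta-\tfrac12x\cdot\nabla,\qquad (v,\varphi):=\int Av\cdot\varphi\,d\gamma,\qquad \|v\|^2:=(v,v).$$
For scalar functions, $\|\cdot\|$ is the norm of $L^2(\gamma)$. We recall some standard facts.

- The operator $-\mathcal L$ is self-adjoint with domain $H^2(\gamma)$. Its eigenvalues are $k/2$, $k=0,1,\dots$, with the Hermite polynomials of degree $k$ as eigenfunctions.
- One has $\||x|\varphi\|\le C\|\varphi\|_{H^1(\gamma)}$, and $H^1(\gamma)$ embeds compactly in $L^2(\gamma)$.

Let $\zeta\in C_c^\infty(B_{r_0/2};[0,1])$ be equal to $1$ near $0$, and define
$$w(\tau,x):=e^{\tau}(\zeta y)(-e^{-\tau},e^{-\tau/2}x),\qquad \eta(\tau,x):=(\zeta\xi)(-e^{-\tau},e^{-\tau/2}x).$$
Then $w\ge0$, $0\le\eta\le C$, $\eta\cdot w=0$, and
$$
\partial_\tau w=(\mathcal L+1)w-g+B\eta+\tilde f,\qquad |\tilde f|\le Ce^{-\alpha\tau/2}(1+|x|)^\alpha. \tag{2.3}
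$$
The cut-off errors obey this bound because they are bounded and supported in $\{e^{-\tau/2}|x|\ge c\}$. We set
$$W(w):=\tfrac12\|\nabla w\|^2-\tfrac12\|w\|^2+(g,w),\qquad D(\tau):=\|\partial_\tau w\|+e^{-\alpha\tau/2}.$$

**Proposition 1.** *Let $y$ solve (S). The limit $W_\infty:=\lim_{\tau\to\infty}W(w(\tau))$ exists, and for a suitable constant $C_1$,*
$$
E(\tau):=W(w(\tau))-W_\infty+C_1e^{-\alpha\tau}\quad\text{satisfies}\quad E>0,\quad E'\le-\tfrac14D^2. \tag{2.4}
$$
*Every blow-up satisfies $h(r^2t,rx)=r^2h(t,x)$. The profiles $\bar w=h(-1,\cdot)$ are exactly the limit points of $w(\tau)$ in $C^1_{\rm loc}$ and in $H^1(\gamma)$. Each has a bounded multiplier $\bar\eta\ge0$ with*
$$
(\mathcal L+1)\bar w=g-B\bar\eta,\qquad \bar\eta\cdot\bar w=0,\qquad W_\infty=W(\bar w)=\tfrac12(g,\bar w). \tag{2.5}
$$

*Proof.* Since $\eta\cdot\partial_\tau w=0$ a.e., (2.3) gives
$$\tfrac{d}{d\tau}W(w)=-\|\partial_\tau w\|^2+(\tilde f,\partial_\tau w)\le-\tfrac12\|\partial_\tau w\|^2+Ce^{-\alpha\tau}.$$
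By (2.1), $|w|\le C(1+|x|^2)$, $|\nabla w|\le C(1+|x|)$, and the orbit is precompact in $C^1_{\rm loc}$. So it is precompact in $H^1(\gamma)$, $W$ is bounded, and (2.4) follows. As $\int^\infty D^2d\tau<\infty$, every blow-up is independent of $\tau$ in the new variables. This is the asserted homogeneity. The last identity in (2.5) follows by testing the equation with $A\bar w$. □

## 3 The phase rule

**Theorem 1.** *Let (H1) and (H2) hold, or more generally let $y$ solve (S). Let $h$ be a blow-up with $n_0$ void phases, let $I$ be its set of thick phases, and put $m:=|I|$.*

*Then $(h_i)_{i\in I}$ is independent of $t$ and invariant under translations along a subspace of $\mathbb R^d$ of codimension at most $\max\{1,m-1\}$. For each thin phase $j$, the function*
$$h_j+\frac1{N-n_0-m}\sum_{i\in I}h_i$$
*is a polynomial of the form $\frac12x\cdot Mx-\mu t$.*

*Proof.* *1. Step: Reduction to the thick phases.* Thin phases have $\xi_j=0$, and void phases have $\xi_j=g_j+\frac1N\sum_k\xi_k$. With $N':=N-n_0>m$ we obtain
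$$\frac1N\sum_k\xi_k=\frac1{N'}\sum_{i\in I}\xi_i+\text{const}.$$
Hence $L$ maps the function in the statement to a constant. Its profile is a constant plus an element of $\ker(\mathcal L+1)$, which proves the last assertion.

Moreover $(h_i)_{i\in I}$ solves (S) with $f=0$, $N'$ in place of $N$, and a new constant $g$. We may therefore assume that all $n=m$ phases are thick. We write $w,\eta$ for the profile and its multiplier. By (2.1), $\|D^2w\|_{L^2(B_R)}$ grows at most polynomially in $R$. Put
$$\Lambda_i:=\{w_i=0\},\qquad V:=\{v\in H^1(\gamma)^m: v_i=0\text{ a.e. on }\Lambda_i\text{ for all }i\}.$$
Every $\Lambda_i$ has positive measure, so $V$ contains no affine map other than $0$.

*2. Step: Differentiating the equation.* The functions $v^0:=\frac12x\cdot\nabla w-w=\partial_th(-1,\cdot)$ and $\partial_ew$, $e\in\mathbb R^d$, belong to $V$. By (2.5) they satisfy, in the sense of distributions,
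$$A\mathcal Lv^0=-\tfrac12x\cdot\nabla\eta,\qquad A(\mathcal L+\tfrac12)\partial_ew=-\partial_e\eta .$$
Test with $\varphi$ and move the derivative off $\eta$. As $\eta$ is bounded, the resulting identities extend to all $\varphi\in H^1(\gamma)^m$. For $\varphi\in V$ the right-hand sides vanish, because $\eta_i=0$ outside $\Lambda_i$, while $\varphi_i$ and $\nabla\varphi_i$ vanish a.e. on $\Lambda_i$.

The choice $\varphi=v^0$ shows that $v^0$ is constant, hence zero. Thus $h=w$ is stationary and homogeneous of degree two. With $q(v,\varphi):=(\nabla v,\nabla\varphi)-\frac12(v,\varphi)$ we also get
$$\mathcal D:=\{\partial_ew:e\in\mathbb R^d\}\ \subset\ \mathcal N:=\{v\in V: q(v,\varphi)=0\text{ for all }\varphi\in V\}.$$
The codimension to be estimated is $\dim\mathcal D$.

*3. Step: Counting.* If $\int v\,d\gamma=0$, the Hermite expansion gives $q(v,v)\ge0$, with equality only for linear $v$. Hence the map $v\mapsto\int v\,d\gamma\in\mathbb R^m$ is injective on $\mathcal N$, and $\dim\mathcal D\le\dim\mathcal N\le m$.

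It remains to exclude $\dim\mathcal D=m\ge2$, which we now assume. Then $\mathcal N=\mathcal D$, and every element of $V$ is the sum of an element of $\mathcal N$ and one of mean zero. Therefore $q(v,v)\ge0$ on all of $V$.

*4. Step: The projection onto $\mathcal N$ preserves positivity.* For $F\in L^2(\gamma)^m$ define $\mathcal RF\in V$ by
$$q(\mathcal RF,\varphi)+(\mathcal RF,\varphi)=(F,\varphi)\quad\text{for all }\varphi\in V.$$
The operator $\mathcal R$ is self-adjoint. By Step 3 its spectrum lies in $[0,1]$, and its fixed space is $\mathcal N$. So the powers $\mathcal R^k$ converge strongly to the orthogonal projection $\Pi$ onto $\mathcal N$.

Let $F\ge0$. The function $\mathcal RF$ is the weak limit, as $\lambda\to\infty$, of the solutions $v$ of the coercive problems
$$(\nabla v,\nabla\varphi)+\tfrac12(v,\varphi)+\lambda\sum_i\int_{\Lambda_i}v_i\varphi_i\,d\gamma=(F,\varphi)\quad\text{for all }\varphi\in H^1(\gamma)^m .$$
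With $b_i:=\chi_{\Lambda_i}v_i$ these read $-\mathcal Lv_i+\frac12v_i+\lambda\big(b_i-\frac1N\sum_jb_j\big)=F_i$. Integrate the $i$-th equation over $\{v_i<0\}$, use Kato's inequality $\int_{\{v_i<0\}}\mathcal Lv_i\,d\gamma\ge0$, and sum over $i$. For the negative parts this gives
$$\frac12\sum_i\int v_i^-\,d\gamma+\lambda\Big(1-\frac mN\Big)\sum_i\int b_i^-\,d\gamma\le0 .$$
Thus $v\ge0$. Consequently $\mathcal RF\ge0$ and $\Pi F\ge0$.

*5. Step: $\mathcal N$ is a lattice.* Let $v\in\mathcal N$ and $\hat v:=(|v_i|)_i$. Step 4 gives $\Pi\hat v\ge\hat v$. So $z:=\Pi\hat v-\hat v$ satisfies $0\le z\le\Pi\hat v$ and is orthogonal to $\mathcal N$. The entries of $A$ are positive, hence $0=(z,\Pi\hat v)\ge(z,z)$. Thus $\hat v\in\mathcal N$.

A finite-dimensional vector lattice of functions has a basis of nonnegative, pairwise disjoint elements [17]. So there are directions $e^1,\dots,e^m$ such that the $\partial_{e^k}w$ form a basis of $\mathcal D$ and
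$$\partial_{e^k}w\ge0,\qquad \partial_{e^k}w_i\;\partial_{e^l}w_i=0\quad\text{for all $i$ and }k\ne l. \tag{3.1}$$

*6. Step: Contradiction.* Factor out the invariant directions and regard $w$ as a $C^1$ function of the coordinates $s_1,\dots,s_m$ of $\sum s_ke^k$. Suppose that $\partial_{s_k}w_i=a>0$ at a point $\bar s$. Near every point with this property, $w_i$ depends only on $s_k$, by (3.1). So the set $\{\partial_{s_k}w_i=a\}$ is open and closed in the hyperplane $\{s_k=\bar s_k\}$, and contains it.

Hyperplanes belonging to different $k$ intersect. By (3.1), each $w_i$ therefore depends on only one coordinate. All $m$ coordinates occur, so after relabelling $w_i=a_i\sigma(s_i)$ with $a_i>0$.

On $\{s_1>0\}$ we have $\eta_1=0$, so $(A\Delta w)_1=(Ag)_1$ is constant there. But $A_{12}>0$, and $\Delta w_2$ is the only component of $\Delta w$ that jumps across $\{s_2=0\}$. This is a contradiction. □

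## 4 Sharpness: conical junctions

**Theorem 2.** *Let $2\le m<N$ and $d\ge m-1$. There are a bounded convex domain $\Omega$, initial data $y_0$ and a point $z_0\in\Omega_T$ such that, for $u=0$, every blow-up $h$ at $z_0$ has exactly $m$ thick phases and depends on exactly $m-1$ space variables. If $m\ge3$, none of the sets $\{h_i=0\}$ is a half-space.*

For $y_d=y$ and $y_T=y(T)$, the pair $(y,0)$ is the unique global solution of $(\mathcal P)$. So these junctions also occur in optimal states.

*Proof.* We may assume $d=m-1$, since otherwise we multiply the domain by a cube. We may also assume $N=m+1$. Indeed, further phases can be added with value $0$ and multiplier $(1+\sum_{j\le m+1}\xi_j)/(m+1)$. The matrices and constants of Section 2 are then $A=\mathrm{Id}+\mathbf 1\mathbf 1^T$ and $g=\frac1N\mathbf 1$, with $n=m$.

Let $a_1,\dots,a_m\in\mathbb R^{m-1}$ be unit vectors with $a_i\cdot a_j=-\frac1{m-1}$ for $i\ne j$. The symmetric group acts orthogonally and irreducibly on $\mathbb R^{m-1}$ by permuting them.

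*1. Step: A path of low energy.* By (2.5), every profile has $W\ge0$. A profile with $\bar\eta=0$ has $\int\bar w\,d\gamma=g$, and hence $W=W_*:=\frac12Ag\cdot g$. Put
$$p_i:=\frac{(x\cdot a_i)^2}{2N},\qquad\varphi_i:=\frac{(x\cdot a_i)|x\cdot a_i|}{2N},\qquad\psi:=p+\varphi\ge0 .$$
We have $(\mathcal L+1)p=g$ and $(\mathcal L+1)\varphi=\Delta\varphi$. As $p$ is even and $\varphi$ is odd,
$$W(\lambda\psi)=W_*\big(1-(\lambda-1)^2\big)-\tfrac{\lambda^2}2(\varphi,\Delta\varphi).$$
For standard Gaussian variables $X,Y$ with correlation $s$, let $F(s)$ be the expectation of $X|X|\operatorname{sign}Y$. Then $F(0)=0$ and $F(1)=1$, and Gaussian integration by parts gives $F'(s)=\frac4\pi\sqrt{1-s^2}$. Hence
$$(\varphi,\Delta\varphi)=\frac m{N^2}\Big(2+(m-1)F\big(-\tfrac1{m-1}\big)\Big)\ge\frac m{N^2}\Big(2-\frac4\pi\Big)>0 .$$
It follows that
$$\max_{0\le\lambda\le2}W(\lambda\psi)<W_*,\qquad W(2\psi)<0. \tag{4.1}$$

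*2. Step: Shooting.* Let $\Omega=B_1$, and let $\zeta$ be a radial cut-off function with small support. For $0\le\lambda\le2$ let $y^\lambda$ solve (1.1) with $u=0$ and
$$y_{0,i}=\lambda\zeta\psi_i\quad(i\le m),\qquad y_{0,N}=1-\sum_{i\le m}y_{0,i}.$$
By Lemma 1, the $y^\lambda$ are bounded in every $W^{2,1}_p(\Omega_T)$, $p<\infty$. So they are uniformly Lipschitz in the parabolic distance. By uniqueness they depend continuously on $\lambda$ in $C(\overline{\Omega_T})$ and are equivariant under the symmetric group. In particular $y_1^\lambda(t,0)=\dots=y_m^\lambda(t,0)$.

Let $z_0=(t_0,0)$, and suppose that $y^\lambda_1(z_0)=0$. Then (2.3) holds for $\tau\ge\tau_0:=-\log t_0$, with $\alpha=1$ and a constant independent of $\lambda$ and $t_0$. Also $w(\tau_0,x)=\lambda\zeta(\sqrt{t_0}\,x)^2\psi(x)$. By (2.4),
$$W_\infty\le W(\lambda\psi)+o(1)\quad\text{as }t_0\downarrow0,\text{ uniformly in }\lambda.$$
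In view of (4.1), we can fix $t_0$ so small that $y_1^\lambda(z_0)=0$ implies $W_\infty<W_*$, and for $\lambda=2$ implies $W_\infty<0$. The latter is impossible, so $y_1^\lambda(z_0)>0$ for $\lambda=2$. For $\lambda=0$ we have $y_1^\lambda\equiv0$.

Let $\lambda^*$ be the largest $\lambda$ with $y_1^\lambda(z_0)=0$, and put $y:=y^{\lambda^*}$. For $\lambda$ slightly larger than $\lambda^*$ we have $y_1^\lambda(z_0)>0$, and $y_1^\lambda\le\frac1{2N}$ in a fixed neighborhood of $z_0$. The proof of (2.2) applies to these solutions. In the limit, $\sup_{Q_r(z_0)}y_1\ge cr^2$ for small $r$.

So every blow-up $h$ is nonzero and equivariant, and its phases are all thin or all thick. The first case would give $W_\infty=W_*$, so all $m$ phases are thick. The space of directions along which $h$ is invariant is preserved by the group. It is a proper subspace, because $h$ is nonzero, stationary and homogeneous. By irreducibility it is $\{0\}$.

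*3. Step: No half-spaces.* Let $m\ge3$, and suppose that one contact set is a half-space. By symmetry, after replacing $x$ by $-x$ if necessary, $\{h_i>0\}=\{x\cdot a_i>0\}$ for all $i$. Solving for the multipliers gives
$$\Delta h_1=\big(2+\#\{j\ne1:x\cdot a_j>0\}\big)^{-1}\quad\text{on }\{x\cdot a_1>0\}.$$
Let $\phi(s)$ be the Gaussian mean of this function over $\{x\cdot a_1=s\}$. Since $-1<a_1\cdot a_j<0$, $\phi$ is strictly increasing for $s>0$. But $\Delta h_1=(\mathcal L+1)h_1$ is orthogonal to the Hermite polynomial $(x\cdot a_1)^2-2$. Hence
$$0=\int_0^\infty\phi(s)(s^2-2)e^{-s^2/4}ds=\int_0^\infty\big(\phi(s)-\phi(\sqrt2)\big)(s^2-2)e^{-s^2/4}ds>0,$$
a contradiction. □

## 5 Two vanishing phases: classification and uniqueness

For $n=2$ we put
$$\theta:=\frac1{N-1},\qquad\hat g_1:=g_1+\theta g_2,\qquad\hat g_2:=g_2+\theta g_1 .$$
A blow-up satisfies $Lh_1=-g_1$ where both phases are positive, and $Lh_1=-\hat g_1$ where $h_1>0=h_2$. The same holds with the indices exchanged.

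**Theorem 3.** *Let (H1)–(H3) hold with $|Z|\le2$, or more generally let $y$ solve (S) with $n\le2$ and all $g_i>0$. Then the blow-up is unique. For $n=2$, up to an exchange of the indices, it has one of the following forms, where $\omega$ is a unit vector:*

- *(a) $h_1=g_1\sigma(x\cdot\omega)$ and $h_2=g_2\sigma(x\cdot\omega)$;*
- *(b) $h_1=\hat g_1\sigma(x\cdot\omega)$ and $h_2=\hat g_2\sigma(-x\cdot\omega)$;*
- *(c) $h_1=g_1\sigma(x\cdot\omega)$ and $h_2=p-\theta h_1$, with a polynomial $p$ satisfying $Lp=-\hat g_2$;*
- *(d) $h_1,h_2$ are polynomials with $Lh_i=-g_i$;*
- *(e) $h_2=0$, and $h_1$ is $0$, $\hat g_1\sigma(x\cdot\omega)$, or a polynomial with $Lh_1=-\hat g_1$.*

We prepare the proof with two lemmas.

### 5.1 Comparison with approximate profiles

By a *pair* we mean nonnegative functions $w\in H^2(\gamma)^n$ and $\eta\in L^2(\gamma)^n$ with $\eta\cdot w=0$. Its *defect* is $\rho:=(\mathcal L+1)w-g+B\eta$.

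**Lemma 3.** *Let $(w,\eta)$ and $(w^*,\eta^*)$ be pairs, and let $z:=w-w^*$. Then*
$$
\|(1+|x|)z\|^2+\|(1+|x|)\nabla z\|^2+\int(\eta\cdot w^*+\eta^*\cdot w)\,d\gamma+|W(w)-W(w^*)|\le C\big(\|z\|^2+\|\rho\|^2+\|\rho^*\|^2\big).
$$

*Proof.* Testing $(\mathcal L+1)z+B(\eta-\eta^*)=\rho-\rho^*$ with $Az$ gives
$$\|\nabla z\|^2+\int(\eta\cdot w^*+\eta^*\cdot w)\,d\gamma=\|z\|^2-(\rho-\rho^*,z).$$
This also bounds $\||x|z\|$. Testing with $|x|^2Az$ gives
$$\||x|\nabla z\|^2\le C\|z\|^2_{H^1(\gamma)}+\|\rho-\rho^*\|\,\||x|^2z\|.$$
The last term is absorbed by means of $\||x|^2z\|\le C(\||x|\nabla z\|+\|z\|_{H^1(\gamma)})$. Finally, since $W$ is quadratic,
$$W(w)-W(w^*)=\tfrac12\int(\eta^*\cdot w-\eta\cdot w^*)\,d\gamma-\tfrac12(\rho+\rho^*,z).\qquad\square$$

Following [15], we use one-dimensional stationary solutions $s\mapsto\Phi(s,b)$ in which the two free boundaries are shifted against each other. For type (a) we set
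$$
\Phi(s,b):=\begin{cases}\big(\hat g_1\sigma(s-\theta g_2b/\hat g_1)-\theta g_2\sigma(s-b),\ \ g_2\sigma(s-b)\big),&b\ge0,\\[2pt] \big(g_1\sigma(s),\ \ \hat g_2\sigma(s-g_2b/\hat g_2)-\theta g_1\sigma(s)\big),&b\le0.\end{cases}
$$
For type (b) we put $(s_1,s_2):=\frac{\hat g_2b}{(1-\theta^2)g_1g_2}(-\theta g_2,\,g_1)$ and set
$$
\Phi(s,b):=\begin{cases}\big(g_1\sigma(s-s_1)+\theta g_2\sigma(s-s_2),\ \ g_2\sigma(s_2-s)+\theta g_1\sigma(s_1-s)\big),&b\ge0,\\[2pt] \big(\hat g_1\sigma(s),\ \ \hat g_2\sigma(b-s)\big),&b\le0.\end{cases}
$$
In case (a) let $k_i=g_i$ and take the upper sign below. In case (b) let $k_i=\hat g_i$ and take the lower sign. Expanding the squares gives, uniformly in $s$,
$$
\Phi(s,b)=\big(k_1\sigma(s),\,k_2\sigma(\pm(s-b))\big)+O(b^2),\qquad \Phi_1(s,b)=\tfrac12k_1s^2+\kappa\, b_+^2\quad\text{for }s>C|b|, \tag{5.1}
$$
where $\kappa<0$ in case (a) and $\kappa>0$ in case (b). In particular the gradients match at $b=0$, so $\Phi\in C^{1,1}(\mathbb R^2)$.

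The multiplier $A(g-\partial_s^2\Phi)$ has $i$-th component zero on $\{\Phi_i>0\}$, and at least $c>0$ a.e. on $\{\Phi_i=0\}$. For $|\omega|=1$ and $a\perp\omega$ with $|a|\le1$, define
$$w^{\omega,a}(x):=\Phi(x\cdot\omega,x\cdot a).$$
With this multiplier it is a pair. It is homogeneous of degree two, so its defect is $|a|^2\partial_b^2\Phi$. The product of the multiplier with $\partial_b\Phi$ vanishes, whence $|\nabla_aW(w^{\omega,a})|\le C|a|^2$ and
$$|W(w^{\omega,a})-W(w^{\omega,0})|\le C|a|^3. \tag{5.2}$$

**Lemma 4.** *Let $\bar w$ be a profile of type (a) or (b). There are $\delta,C>0$ such that every pair with $\|w-\bar w\|\le\delta$ satisfies*
$$\|w-w^{\omega,a}\|+|a|^2\le C\|\rho\|\quad\text{for some }(\omega,a).$$

*Proof.* Write $\bar w=w^{\omega,0}$ and $H_i:=\{\bar w_i>0\}$. Suppose the assertion fails. Then there are pairs $(w^l,\eta^l)$ with $w^l\to\bar w$ and the following property. If $(\omega_l,a_l)$ minimizes the norm of $z^l:=w^l-w^{\omega_l,a_l}$, then
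$$\delta_l:=\|z^l\|+|a_l|^2>l\,\|\rho^l\|.$$
The two free boundaries of $w^{\omega,a}$ coincide only for $a=0$. Hence $(\omega_l,a_l)\to(\omega,0)$.

By Lemma 3, along a subsequence, $z^l/\delta_l\to z$ weakly in $H^1(\gamma)$ and strongly in $L^2(\gamma)$, and $|a_l|^2/\delta_l\to\lambda$. Thus $\|z\|+\lambda=1$. The defects of $w^{\omega_l,a_l}$, divided by $\delta_l$, converge weakly to some $F$. If $\lambda=0$, then $F=0$. If $\lambda>0$, we may assume $a_l/|a_l|\to e\perp\omega$, and (5.1) gives
$$F_1=2\lambda\kappa\,\chi_{\{x\cdot e>0\}}\quad\text{in }H_1.$$
In both cases $F_i=0$ outside $H_i$.

The integral in Lemma 3 is $O(\delta_l^2)$. Therefore $z_i=0$ outside $H_i$, and $\eta^l_i/\delta_l\to0$ in $L^1_{\rm loc}(H_i)$. So the $i$-th component of $A((\mathcal L+1)z+F)$ vanishes in $H_i$. The half-spaces $H_1,H_2$ are equal or disjoint, and in either case
$$(\mathcal L+1)z_i=-F_i\ \text{ in }H_i,\qquad z_i=0\ \text{ on }\partial H_i .$$

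If $\lambda>0$, test the first equation with $(x\cdot\omega)(x\cdot e)$. This function vanishes on $\partial H_1$ and lies in $\ker(\mathcal L+1)$. We get $\lambda\kappa\int(x\cdot\omega)_+(x\cdot e)_+d\gamma=0$, which is false. So $\lambda=0$.

By odd reflection, $z_i=\chi_{H_i}(x\cdot\omega)(x\cdot e_i)$ for some vectors $e_i\perp\omega$. By (5.1), these functions form the tangent space at $(\omega,0)$ of the $C^1$ family $w^{\omega,a}$ in $L^2(\gamma)$. By minimality, $z^l$ is orthogonal to the tangent space at $(\omega_l,a_l)$. In the limit $z$ is orthogonal to itself, which contradicts $\|z\|=1$. □

There is a scalar version. If $(w,\eta)$ is a pair with $n=1$, then $(w,w)$, with a multiple of $(\eta,\eta)$, is a pair for $n=2$ and $g_1=g_2=g$. Lemma 4 and (5.1) give
$$\min_{|\omega|=1}\|w-g\,\sigma(x\cdot\omega)\|\le C\|\rho\|\quad\text{whenever the left-hand side is small.} \tag{5.3}$$

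### 5.2 Proof of Theorem 3

*1. Step: The list.* Let $n=2$. By Theorem 1, the thick phases are stationary, homogeneous functions of one variable $x\cdot\omega$. So each is a multiple of $\sigma(\pm x\cdot\omega)$. The equations determine the coefficients, and Theorem 1 determines the thin phases. This gives (a)–(e).

*2. Step: Types (a) and (b).* Let $\bar w$ be a limit point of one of these types. The defect of $w(\tau)$ is $\partial_\tau w-\tilde f$, whose norm is at most $CD$. While $\|w(\tau)-\bar w\|\le\delta$, Lemmas 3 and 4 and (5.2) give $E\le C(D^2+D^{3/2})$. As $E$ is bounded, $E\le CD^{3/2}$. By (2.4),
$$-(E^{1/3})'\ge cD\ge c\|\partial_\tau w\|.$$
Start at a time $\tau_1$ at which $\|w(\tau_1)-\bar w\|$ and $E(\tau_1)$ are small. Until the orbit leaves the $\delta$-ball, its length is at most $CE(\tau_1)^{1/3}$. So it never leaves the ball, and it converges.

*3. Step: Type (d).* If $\bar w$ is a limit point with $\bar\eta=0$, then (2.3) and (2.4) give Monneau's inequality
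$$\frac12\frac d{d\tau}\|w-\bar w\|^2=-2\big(W(w)-W_\infty\big)-\int\eta\cdot\bar w\,d\gamma+(\tilde f,w-\bar w)\le Ce^{-\alpha\tau/2}.$$
Hence $w(\tau)\to\bar w$.

*4. Step: The case $n=1$ and type (e).* By (2.2), a phase that is void in one blow-up vanishes identically in some $Q_r$. If $n=1$, then $(y,y)$ solves (S) with $n=2$ and $N=3$. Its blow-ups are zero or of type (a) or (d), so the blow-up is unique.

In case (e) we have $y_2=0$ in some $Q_r$. Then $y_1=y_1+\theta y_2$ solves (S) with $n=1$ and constant $\hat g_1$, and the blow-up is again unique.

*5. Step: Type (c), decomposition.* We may now assume that all limit points are of type (c). The two versions of this type form disjoint compact sets, and the set of limit points is connected. So we may assume that the first phase is always the thick one.

The map $\omega\mapsto\sigma(x\cdot\omega)$ is a $C^2$ embedding of the unit sphere in $L^2(\gamma)$. For large $\tau$ there is therefore a unique $\omega(\tau)$ minimizing the norm of
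$$z_1:=w_1-g_1\sigma(x\cdot\omega),$$
and it is locally absolutely continuous in $\tau$. The function $v:=w_2+\theta w_1$ solves
$$\partial_\tau v=(\mathcal L+1)v-\hat g_2+(1-\theta)\eta_2+\tilde f_2+\theta\tilde f_1. \tag{5.4}$$
Let $\Pi_2$ be the orthogonal projection onto $\ker(\mathcal L+1)$, and put
$$p:=\hat g_2+\Pi_2v,\qquad z_2:=w_2-p+\theta g_1\sigma(x\cdot\omega),\qquad K(\tau):=\int\eta_2(1+|x|^2)\,d\gamma .$$
Since all limit points are of type (c), $z=(z_1,z_2)\to0$ in $C^1_{\rm loc}$. Our aim is to show that $K$ is integrable.

The scalar pair $(w_1,\eta_1)$ has defect
$$\rho_1=\partial_\tau w_1+\tfrac1N\eta_2-\tilde f_1.$$
As $\eta_2$ is bounded, $\|\rho_1\|^2\le C(D^2+K)$. Likewise, (5.4) gives $\|v-p\|^2_{H^2(\gamma)}\le C(D^2+K)$. From (5.3), Lemma 3 and $z_2=v-p-\theta z_1$ we obtain
$$\|(1+|x|)(|z|+|\nabla z|)\|^2\le C(D^2+K). \tag{5.5}$$

We write $\mathcal E$ for any term which, for every $\delta>0$, is bounded in absolute value by $\delta K+C_\delta(D^2+e^{-\alpha\tau/2})$ for almost all sufficiently large $\tau$. Then
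$$\int\eta_2(1+|x|)(|z|+|\nabla z|)\,d\gamma=\mathcal E. \tag{5.6}$$
Indeed, the integral over $B_R$ is $o(1)K$ for fixed $R$. The remainder is at most $CR^{-1}(D^2+K)$, by the Cauchy–Schwarz inequality and (5.5).

*6. Step: The motion of the normal.* For a unit vector $e\perp\omega$ let $X:=(x\cdot e)\partial_\omega-(x\cdot\omega)\partial_e$. Rotation invariance of $\gamma$ and $\mathcal L$, together with $\eta_1\nabla w_1=0$, gives the exact identity
$$\int\rho_1\,Xw_1\,d\gamma=0.$$
Here $Xw_1=g_1(x\cdot\omega)_+(x\cdot e)+Xz_1$ and $|Xz_1|\le|x||\nabla z_1|$. Put $x^\perp:=x-(x\cdot\omega)\omega$. By (5.5) and (5.6),
$$\int\partial_\tau w_1\,(x\cdot\omega)_+x^\perp d\gamma=-\frac1N\int\eta_2\,(x\cdot\omega)_+x^\perp d\gamma+\mathcal E .$$
Minimality of $\omega$ gives $\int z_1(x\cdot\omega)_+x^\perp d\gamma=0$. Differentiating this in $\tau$ shows that the left-hand side above equals $2g_1\omega'+O(\|z_1\||\omega'|)$. Since $\|z_1\|\to0$,
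$$2Ng_1\,\omega'=-\int\eta_2\,(x\cdot\omega)_+x^\perp d\gamma+\mathcal E. \tag{5.7}$$

*7. Step: A Lyapunov function.* Define a symmetric matrix $M(\tau)$ and a number $\mu(\tau)$, both bounded, by
$$\tilde p:=p-\tfrac12\theta g_1(x\cdot\omega)^2=\tfrac12x\cdot Mx+\mu,\qquad\text{and put}\quad p^0:=g_2\Big(\frac12+\frac{|x|^2}{4d}\Big).$$
The operator $\mathcal L+1$ maps both $\tilde p$ and $p^0$ to $g_2$, so $\tilde p-p^0$ lies in its kernel. For $\Psi:=\frac12\int(\tilde p-p^0)^2d\gamma$, (5.4) and (5.7) give
$$
\begin{aligned}
\Psi'&=(1-\theta)\int\eta_2(\tilde p-p^0)\,d\gamma-4\theta g_1\,\omega'\cdot M\omega+\mathcal E\\
&=(1-\theta)\int\eta_2(\tilde p-p^0)\,d\gamma+\frac{2\theta}N\int\eta_2\,(x\cdot\omega)_+\big(\omega\cdot Mx-(x\cdot\omega)\,\omega\cdot M\omega\big)d\gamma+\mathcal E .
\end{aligned}
$$
We have $w_2=z_2+\tilde p+\theta g_1\sigma(-x\cdot\omega)$. Where $\eta_2>0$, both $w_2$ and $\nabla w_2$ vanish. At such points $\tilde p\le|z_2|$, and $Mx=-\nabla z_2$ if $x\cdot\omega>0$. Moreover $\omega\cdot M\omega\ge-o(1)$, because every limit point satisfies $\tilde p=\bar w_2\ge0$ on $\{x\cdot\omega>0\}$. With (5.6) we conclude that
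$$\Psi'\le-(1-\theta)\int\eta_2\,p^0d\gamma+\mathcal E\le-cK+C(D^2+e^{-\alpha\tau/2})$$
for large $\tau$. Since $\Psi\ge0$ and $D^2$ is integrable, $K$ is integrable.

By (5.7), $\omega'$ is integrable. By (5.4), $\|\partial_\tau p\|\le C(K+e^{-\alpha\tau/2})$ is integrable. So $\omega$ and $p$ converge, and hence $w(\tau)$ converges. □

### 5.3 Consequences

**Corollary 1.** *Let $N=3$ and let (H1)–(H3) hold. Then each contact set $\{y_i=0\}$ has density $0$, $\frac12$ or $1$ at $z_0$ with respect to the cylinders $Q_r(z_0)$. If the density is $\frac12$, then $\partial\{y_i(t_0,\cdot)=0\}$ has a tangent hyperplane at $x_0$. If it is $\frac12$ for two phases, the two hyperplanes coincide.*

*Proof.* We have $|Z|\le2$, so Theorem 3 applies. The rescaled contact sets eventually avoid every compact subset of $\{h_i>0\}$. By (2.2), they eventually contain every compact subset of the interior of $\{h_i=0\}$ relative to $\{t\le0\}$. The assertions now follow from the list. □

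By Theorem 2, this alternative between density zero, a half-space and full contact fails for $N\ge4$ and $d\ge2$, even without control.

**Corollary 2.** *Let $d\ge1$, let $f_1>f_2>f_3$ be Hölder continuous, and let $v_1\ge v_2\ge v_3$ minimize $\int\sum_k(\frac12|\nabla v_k|^2+f_kv_k)$ among ordered triples with the same boundary values. At every interior point $x_0$ of $\partial\{v_1>v_2\}\cap\partial\{v_2>v_3\}$, the pair $(v_1-v_2,v_2-v_3)$ has a unique blow-up. It is time-independent and of type (a), (b), (c) or (d), with $\theta=\frac12$ and $g_i=(f_i-f_{i+1})(x_0)$.*

These are the stable half-space, unstable half-space, hybrid and parabola solutions of [15].

*Proof.* Minimizers belong to $W^{2,p}_{\rm loc}$ for all $p<\infty$ [7, 14]. They satisfy $\Delta v_k=f_k-\lambda_k+\lambda_{k-1}$, where $\lambda_0=\lambda_3=0$, and $\lambda_1,\lambda_2\ge0$ are locally bounded with $\lambda_i(v_i-v_{i+1})=0$. So the two differences form a stationary solution of (S) with $N=3$ and $\xi=3(\lambda_1,\lambda_2)$. Type (e) is excluded by (2.2). □

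## 6 Upper level problem: optimal states

An optimal control is a priori only square integrable, so (H2) has to be verified for it. We call $u$ *locally optimal* if it minimizes $J$ among the controls in some $L^2(\Omega_T)$-ball around $u$. The density condition is

**(H4)** $|\{x\in B_r(x_0):y_i(t,x)=0\}|\ge cr^d$ for all $i\in Z$, all small $r$ and all $t\in(t_0+r^2/2,\,t_0+r^2)$.

**Theorem 4.** *Let (H1) hold, let $y_d\in L^\infty(\Omega_T)$ and $y_T\in L^2(\Omega)$, and let $u$ be locally optimal for $(\mathcal P)$. Then $u$ is locally bounded in $\Omega_T$. At every point satisfying (H4), the assumptions (H2) and (H3) hold with $u_i^0=0$. In particular Theorem 1 applies there, and so does Theorem 3 if $|Z|\le2$.*

*Proof.* We normalize $\nu_u=1$.

*1. Step: The control vanishes on the contact sets.* At each point let $S:=\{i:y_i>0\}$, with indicator vector $\mathbf 1_S$. Let $\hat u$ be the orthogonal projection of $u$ onto $\{v\in T\Sigma:v_i=0\text{ for }i\notin S\}$. Almost everywhere $Ly$ lies in this space, so (1.1) gives
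$$\hat u=Ly-y+\mathbf 1_S/|S|.$$
This control produces the same state, with multiplier $(\mathbf 1-\mathbf 1_S)/|S|$. So does every control on the segment from $u$ to $\hat u$. Local optimality forces $u=\hat u$. Thus $u_i=0$ a.e. on $\{y_i=0\}$, and $u$ is the unique control of least norm that produces $y$.

*2. Step: A differential inequality.* We use adapted penalization [2]. Let $\beta$ be smooth, nondecreasing and Lipschitz, with $\beta<0$ on $(-\infty,0)$ and $\beta=0$ on $[0,\infty)$. For a control $v$ let $y_\delta[v]$ solve
$$Ly_\delta-Py_\delta+\delta^{-1}P\beta(y_\delta)=v,$$
with $\beta$ acting componentwise and with the initial and boundary conditions of (1.1). At each point some component of $\beta(y_\delta)$ vanishes, so $|\beta(y_\delta)|\le C|P\beta(y_\delta)|$. Testing with $\delta^{-1}P\beta(y_\delta)$ therefore bounds $\delta^{-1}\beta(y_\delta)$ in $L^2$, and hence $y_\delta$ in $W^{2,1}_2$. As in [10, Section 2], $v_\delta\rightharpoonup v$ implies that $y_\delta[v_\delta]$ converges in $C([0,T];L^2(\Omega))$ to the solution $y[v]$ of (1.1).

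Let $\Theta\in C_c^\infty(\mathbb R^N;\mathbb R^N)$ be the identity on $G$. On a closed ball in which $u$ is optimal, let $v_\delta$ minimize
$$\tfrac{\nu_d}2\|\Theta(y_\delta[v])-y_d\|^2_{L^2}+\tfrac12\|\Theta(y_\delta[v])-y\|^2_{L^2}+\tfrac{\nu_T}2\|y_\delta[v](T)-y_T\|^2_{L^2}+\tfrac12\|v\|^2_{L^2}.$$
Comparison with $u$ shows that every weak limit $v$ of $v_\delta$ satisfies
$$J(y[v],v)+\tfrac12\|y[v]-y\|^2_{L^2}\le J(y,u)\le J(y[v],v).$$
Hence $y[v]=y$, and $v=u$ by Step 1. The norms converge too, so $v_\delta\to u$ strongly, and the ball constraint is inactive for small $\delta$. The adjoint equation of the smooth problem then reads
$$L^*v_\delta+\delta^{-1}P\big(\beta'(y_{\delta,i})\,v_{\delta,i}\big)_i=v_\delta-F_\delta,$$
with $F_\delta$ uniformly bounded. Multiplying by $v_\delta$ gives
$$\tfrac12L^*|v_\delta|^2+|\nabla v_\delta|^2\le2|v_\delta|^2+C.$$
The local maximum principle bounds $v_\delta$ locally uniformly. So $u$ is locally bounded, and locally in the sense of distributions
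$$\tfrac12L^*|u|^2+|\nabla u|^2\le C. \tag{6.1}$$

*3. Step: Removing the phases that are present.* By Lemma 1, $y$ is continuous, so $y_j\ge c$ near $z_0$ for $j\notin Z$. Let $u^\parallel$ be the projection of $u$ onto $Y:=\{v\in T\Sigma:v_i=0\text{ for }i\in Z\}$.

Let $\varphi$ be a $Y$-valued test function supported near $z_0$. For small $|s|$, the state $y+s\varphi$ belongs to the control $u+s(L\varphi-\varphi)$, with the same multiplier. Differentiating $J$ at $s=0$ shows that $L^*u^\parallel$ is bounded near $z_0$. Hence $\frac12L^*|u^\parallel|^2+|\nabla u^\parallel|^2$ is bounded there.

With $u_Z:=(u_i)_{i\in Z}$ and $\psi:=Au_Z\cdot u_Z$ we have $|u|^2=\psi+|u^\parallel|^2$, and the gradients decompose in the same way. So (6.1) gives, near $z_0$,
$$L^*\psi+2|\nabla u_Z|^2\le C_2 .$$

*4. Step: Decay.* Let $M(r)$ be the essential supremum of $\psi$ on $U_r:=(t_0-r^2,t_0+r^2)\times B_r(x_0)$. The function
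$$\phi:=M(2r)-\psi+C_2(t_0+4r^2-t)$$
is nonnegative in $U_{2r}$ and satisfies $L^*\phi\ge2|\nabla u_Z|^2$. The Green function of $L^*$ in $U_{2r}$ is at least $cr^{-d}$ between $U':=(t_0+r^2/2,t_0+r^2)\times B_r(x_0)$ and $U_{r/2}$. Therefore
$$M(2r)-M(r/2)+Cr^2\ge\frac c{|U'|}\int_{U'}\big(M(2r)-\psi+r^2|\nabla u_Z|^2\big).$$
By Step 1, (H4) and the Poincaré inequality on each time slice, $\int_{U'}\psi\le Cr^2\int_{U'}|\nabla u_Z|^2$. As $M(2r)-\psi\ge0$, the right-hand side above is at least $cM(2r)$. Thus
$$M(r/2)\le(1-c)M(2r)+Cr^2.$$
Iteration gives $M(r)\le Cr^{2\alpha}$ for some $\alpha\in(0,1]$. This is (H2) with $u_i^0=0$, and (H3) follows. □
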